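\documentclass[aps,prl,onecolumn,amsmath,amssymb]{revtex4-2}
\newcommand{\qed}{\hfill$\square$}
\begin{document}

\title{Recovering Thresholds and Voltage Correlations from Spikes in Threshold Neuron Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the spikes of threshold model neurons determine the statistics of the Gaussian potentials that generate them. We prove that they do for nondegenerate stationary potentials with decaying correlations and finitely many derivatives, and thresholds at least one standard deviation above the mean. The law of the spike trains then fixes every normalized threshold and every auto- and cross correlation function. No parametric form or weak correlation is assumed. If the potentials have at most two derivatives, spike correlations up to third order suffice, and an exact sum rule gives the threshold. Second order does not suffice in general. For two neurons with known thresholds in this range and the same known correlation time, the map from voltage cross correlations to cross-correlograms is injective if and only if the thresholds are equal. For any two unequal thresholds there is a synchronous common input whose correlograms are reproduced exactly by time-asymmetric voltage correlations.
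\end{abstract}
\maketitle

Extracellular electrodes record spikes, but shared input and synaptic delays act on the membrane potential. A standard model connects the two by treating potentials as Gaussian random functions and spikes as their upward threshold crossings~\cite{Rice,Jung}. Tchumatchenko \emph{et al.}~\cite{Tch} and Burak \emph{et al.}~\cite{Burak} calculated how this model turns voltage correlations into spike correlations. Both found that unequal thresholds displace the peak of the cross-correlogram even for synchronous input, so that a displaced peak need not indicate a delay. Can the voltage correlations still be recovered from the spikes?

Later work on the model has provided closed formulas and limit theorems in the forward direction~\cite{DiB,Rawat}. Inversions are known in other settings. If one observes at all times whether the potential is above threshold, the correlation follows from a monotone scalar equation at each lag~\cite{VanVleck}, and thresholded Gaussian models of binned spikes are fitted in this way~\cite{Dorn,Macke}. The zero density of a complex Gaussian analytic function determines its law up to a deterministic factor~\cite{Sodin}. Effective connectivity can be read from correlograms in a limit of large networks and high frequencies~\cite{Wakhloo}. These results do not answer our question. A spike train hides the downward crossings, so the time spent above threshold is not observed. The firing rate confounds the threshold with the correlation time, and the correlogram depends nonlinearly on the voltage correlation and two of its derivatives. We know of no earlier uniqueness theorem for this nonlinear problem.

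Here we prove four results for nondegenerate potentials with decaying correlations. 1) If the potentials have finitely many derivatives and the thresholds are at least one standard deviation above the mean, the spike trains determine all normalized thresholds and all voltage correlation functions. 2) For potentials with finitely many derivatives, an explicit sum rule gives the threshold from the time asymmetry of a single spike train. 3) For equal thresholds in the same range and equal correlation times, correlograms obey a comparison principle and can be inverted stably, whatever the smoothness. 4) For unequal thresholds, pairwise statistics can fail to distinguish synchronous from time-asymmetric input. In these examples triplet correlations do distinguish them.

\medskip
\emph{Framework--} Let $V_1,\dots,V_N$ be jointly stationary Gaussian potentials with zero mean and continuously differentiable paths. Spikes carry no information about the voltage unit, so we normalize each variance to one. Neuron $i$ fires when $V_i$ crosses its threshold $e_i>0$ from below. We write
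\begin{equation}
c_{ij}(\tau)=\langle V_i(0)V_j(\tau)\rangle,\qquad \tau_i=|c_{ii}''(0)|^{-1/2},\qquad a_i=\sqrt{\pi/2}\,\tau_i .
\end{equation}
The \emph{smoothness} $k_i\in\{1,2,\dots,\infty\}$ is the number of mean square derivatives of $V_i$. Thus the spectral measure $\mu_i$ satisfies $\int\omega^{2l}d\mu_i<\infty$ exactly for the integers $0\le l\le k_i$. A leaky membrane driven by white noise through an exponential synapse has $k_i=1$, and an alpha synapse gives $k_i=2$. Every rational spectrum has finite smoothness. So does any potential with an independent component of this kind, however weak. The example $1/\cosh(\tau/\tau_s)$ of Ref.~\cite{Tch} has $k_i=\infty$.

We call a population \emph{regular} if two conditions hold. First, $c_{ij}(\tau)\to0$ as $|\tau|\to\infty$ for all $i,j$. Second, the variables $V_i^{(l)}(t)$ with distinct $(i,l,t)$ and $l\le k_i$ are linearly independent. The second condition holds whenever the spectral density matrix is positive definite on a set of positive measure, because a nonzero exponential polynomial has only isolated zeros. All populations below are regular. Their spectral measures have no atoms. The derivatives $c_{ij}^{(l)}$ with $l\le k_i+k_j$ are bounded and uniformly continuous, so they also tend to zero.

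\medskip
\emph{Spike statistics--} Let $s_i(t)$ be the spike train of neuron $i$. For distinct pairs $(i_b,t_b)$, Rice's formula~\cite{AW} gives the spike correlation function of order $n$ as
\begin{equation}
\Big\langle\prod_{b=1}^n s_{i_b}(t_b)\Big\rangle
=p(e_{i_1},\dots,e_{i_n})\,\Big\langle\prod_{b=1}^n\dot V_{i_b}(t_b)^+\;\Big|\;V_{i_b}(t_b)=e_{i_b}\text{ for all }b\Big\rangle ,\label{Rice}
\end{equation}
where $p$ is the joint density of the $V_{i_b}(t_b)$ and $x^+=\max(x,0)$. These functions are positive and continuous. They are the densities of the moment measures away from coinciding spikes, so the law of the spike trains determines them. For $n=1$ we call the right side the \emph{Rice rate}. It is defined for any nondegenerate Gaussian pair $(V,\dot V)$ and is a smooth function of the mean and the covariance matrix. The stationary rate is
\begin{equation}
\nu_i=\exp(-e_i^2/2)/(2\pi\tau_i).\label{rate}
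\end{equation}
Small means $m$ and $m'$ of $V_i$ and $\dot V_i$ change it to $\nu_i(1+e_im+a_im')$ to first order.

For two spikes, with $c=c_{ij}$, the correlogram has the form
\begin{equation}
K(\tau)=\langle s_i(0)s_j(\tau)\rangle=F\big(c(\tau),c'(\tau),c''(\tau)\big),\label{pair}
\end{equation}
where $F$ depends only on $e_i,e_j,\tau_i,\tau_j$. We call $(c,c',c'')$ \emph{admissible} if the covariance matrix of the two potentials and their slopes is positive definite. The admissible set is open and convex, and $F$ is smooth on it. Given the two potentials, $c''$ enters only the covariance of the slopes, with coefficient $-1$. By Price's theorem~\cite{Price}, the derivative of $\langle\xi_1^+\xi_2^+\rangle$ with respect to the covariance of a Gaussian pair is $\Pr(\xi_1>0,\xi_2>0)$. Hence
\begin{equation}
\partial F/\partial c''=-p(e_i,e_j)\,p_+<0,\label{elliptic}
\end{equation}
where $p_+$ is the conditional probability that both slopes are positive. With $D=d/d\tau$, the expansion at zero is~\cite{Tch,Burak}
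\begin{equation}
F=\nu_i\nu_j\big[1+(e_i-a_iD)(e_j+a_jD)c\big]+O(c^2+c'^2+c''^2).\label{linear}
\end{equation}
It follows from the response of the Rice rate to small means, since the derivative of a Gaussian density with respect to a cross covariance equals the mixed derivative with respect to the two means.

Our main result inverts Eq.~\eqref{Rice}.

\medskip\noindent
\textbf{Theorem 1.} \emph{Let $n\ge2$. Consider two regular populations in which every neuron has smoothness $k_i\le2n-2$ and threshold $e_i\ge1$. If their spike correlation functions of order at most $n+1$ agree, then all thresholds $e_i$ and all functions $c_{ij}$ agree. The condition $e_i\ge1$ can be relaxed to $e_i>0$ if all neurons of both populations have $k_i=1$, or if all have $c_{ii}\ge0$.}

\medskip
For any two populations of finite smoothness we can take $n$ large enough. Under the stated threshold conditions, the law of the spike trains therefore determines the law of the potentials. For $k_i\le2$ we can take $n=2$, and correlations up to third order determine those of all higher orders. The next four sections prove the theorem. We first identify the information carried by closely spaced spikes, and then recover the thresholds, the autocorrelations and the cross correlations.

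\medskip
\emph{Burst-triggered rates--} Fix a neuron $j$ and put $Y=V_j$, $v=e_j$, $k=k_j$. For $(i,\tau)\ne(j,0)$, define the rate of neuron $i$ triggered on a burst of $n$ spikes of neuron $j$:
\begin{equation}
\nu_{i|j}(\tau)=\lim_{\epsilon\downarrow0}\;
\frac{\big\langle s_i(\tau)\prod_{b=0}^{n-1}s_j(b\epsilon)\big\rangle}{\big\langle\prod_{b=0}^{n-1}s_j(b\epsilon)\big\rangle}.\label{burst}
\end{equation}
Conditioning on one spike gives a non-Gaussian process with a positive slope at the crossing~\cite{KacSlepian}. A burst with enough spikes removes both the non-Gaussianity and the preferred direction.

\medskip\noindent
\textbf{Lemma.} \emph{If $k\le2n-2$, the limit \eqref{burst} exists. It equals the Rice rate of $V_i$ at time $\tau$ under the Gaussian law conditioned on}
\begin{equation}
Y(0)=v,\qquad Y'(0)=\dots=Y^{(k)}(0)=0.\label{pin}
\end{equation}

\noindent\emph{Proof.} We use polynomial interpolation at the colliding times, a standard device for Rice densities~\cite{Cuzick,AL}. Here the degree of the interpolant exceeds the smoothness of $Y$.

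Work in the Hilbert space of centered Gaussian variables, with $\|\xi\|^2=\langle\xi^2\rangle$. Let $\mathcal G$ be the span of $Y(0),\dots,Y^{(k)}(0)$ and $\Pi$ the projection onto it. Define $\eta\in\mathcal G$ by
\begin{equation}
\langle\eta\,Y^{(l)}(0)\rangle=\delta_{l0},\qquad 0\le l\le k.\label{eta}
\end{equation}
Under condition \eqref{pin}, a variable $\xi$ has mean $v\langle\xi\eta\rangle$ and fluctuation $(1-\Pi)\xi$.

Put $J=2n-1>k$ and $t_b=b\epsilon$. Let $\sum_{l=0}^JY_lt^l$ be the polynomial that matches $Y$ and $Y'$ at all $t_b$. Let $\mathcal G_\epsilon$ be the span of the $Y_l$, with projection $\Pi_\epsilon$. Each $\epsilon^lY_l$ is a fixed linear combination of the $Y(t_b)$ and $\epsilon Y'(t_b)$. Interpolation reproduces the Taylor polynomial of degree $k$, and the Taylor remainder contributes $o(\epsilon^k)$ in norm to these data. Therefore
\begin{equation}
Y_l\to Y^{(l)}(0)/l!\quad\text{in norm for }l\le k,\qquad \|Y_J\|=o(\epsilon^{k-J}).\label{Taylor}
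\end{equation}

Under the isometry $Y(t)\leftrightarrow e^{\mathrm i\omega t}\in L^2(\mu_j)$, each $Y_l$ with $l\le J$ corresponds to a function converging locally uniformly to $(\mathrm i\omega)^l/l!$. These monomials are linearly independent in $L^2(\mu_j)$ on any bounded interval of positive mass. Thus, for small $\epsilon$ and all real $x_l$,
\begin{equation}
\sum_l|x_l|\le C\Big\|\sum_lx_lY_l\Big\|.\label{coeff}
\end{equation}
A bounded sequence of elements of $\mathcal G_\epsilon$, with $\epsilon\to0$, consequently has a subsequence converging locally uniformly to a real polynomial in $\mathrm i\omega$. By Fatou's lemma this polynomial is in $L^2(\mu_j)$, so its degree is at most $k$, and the convergence also holds weakly. Hence all weak limit points of such sequences lie in $\mathcal G$. Together with Eq.~\eqref{Taylor}, this gives $\Pi_\epsilon\xi\to\Pi\xi$ weakly for every $\xi$. Conditional covariances given $\mathcal G_\epsilon$ therefore converge to those given $\mathcal G$.

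For a polynomial $f=\sum_{l\le J}f_lt^l$, define $h_f\in\mathcal G_\epsilon$ by $\langle h_fY_l\rangle=f_l$. The interpolant has density proportional to $\exp(-\|h_f\|^2/2)$ at $f$. Given that it equals $f$, the mean of $\xi$ is $\langle\xi h_f\rangle$. For the constant polynomial $1$, Eq.~\eqref{coeff} gives $\|h_1\|\le C$. Equations~\eqref{eta} and \eqref{Taylor} then give $h_1\to\eta$ weakly.

Let $W(t)=\prod_b(t-t_b)$. The interpolants that cross $v$ with positive slope at every $t_b$ are
\begin{equation}
f(t)=v+\sum_bw_b\frac{W(t)^2}{t-t_b},\qquad w_b>0,
\end{equation}
and their slopes are $f'(t_b)=w_bW'(t_b)^2$. By Eq.~\eqref{Rice}, the ratio in Eq.~\eqref{burst} is the Rice rate of $V_i$ at $\tau$ given $f$, averaged with probability weight proportional to $(\prod_bw_b)\exp(-\|h_f\|^2/2)\,dw$.

Write $w=s\theta$ with $s>0$ and $\sum_b\theta_b=1$. Put $\phi=\sum_b\theta_bW^2/(t-t_b)$, $g=h_\phi/\|h_\phi\|$ and $R=s\|h_\phi\|$, so that $h_f=vh_1+Rg$. Given $\theta$, the variable $R>0$ has density proportional to
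\begin{equation}
R^{2n-1}\exp\big(-R^2/2-vR\langle h_1g\rangle\big).
\end{equation}
Its second moment is bounded uniformly in $\epsilon$ and $\theta$. The polynomial $\phi$ is monic of degree $J$, and its coefficient of $t^l$ is $O(\epsilon^{J-l})$. From $\langle h_\phi Y_J\rangle=1$ we get $\|h_\phi\|\ge1/\|Y_J\|$. Therefore, uniformly in $\theta$,
\begin{equation}
|\langle gY_l\rangle|\le C\epsilon^{J-l}\|Y_J\|=o(\epsilon^{k-l}),\qquad l\le k.
\end{equation}
Every weak limit point of $g$ is thus orthogonal to $\mathcal G$. It also lies in $\mathcal G$, so $g\to0$ weakly, uniformly in $\theta$.

It follows that $\langle\xi h_f\rangle\to v\langle\xi\eta\rangle$ in mean square under the averaging weight. Apply this to $\xi=V_i(\tau)$ and $\xi=\dot V_i(\tau)$. Their limiting covariance matrix is nondegenerate by regularity. Near this matrix the Rice rate is continuous and grows at most linearly in the mean, so the average converges as claimed. \qed

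\medskip
\emph{Threshold from time asymmetry--} A single stationary Gaussian potential is statistically invariant under time reversal. Its spike train need not be, because reversal exchanges upward and downward crossings. This asymmetry measures the threshold. Let $\Phi$ be the standard normal distribution function.

\medskip\noindent
\textbf{Theorem 2.} \emph{For a regular neuron of smoothness $k_j\le2n-2$, the rate triggered on its own bursts of $n$ spikes satisfies}
\begin{equation}
\int_0^\infty\big[\nu_{j|j}(-\tau)-\nu_{j|j}(\tau)\big]\,d\tau=\Phi(e_j)-\tfrac12,\label{sumrule}
\end{equation}
\emph{where the integral is understood as improper at both ends.}

\medskip\noindent\emph{Proof.} Under condition \eqref{pin}, $Y(\tau)$ has mean $v\,m(\tau)$, with $m(\tau)=\langle Y(\tau)\eta\rangle$, and standard deviation $\sigma(\tau)=\|(1-\Pi)Y(\tau)\|$. The latter is positive for $\tau\neq0$. Put $q=(1-m)/\sigma$, so that $\Pr(Y(\tau)<v)=\Phi(vq(\tau))$.

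Condition \eqref{pin} is invariant under time reversal. By the Lemma, $\nu_{j|j}(-\tau)$ is therefore the rate of \emph{downward} crossings at $+\tau$. If $p_\tau$ denotes the conditional density of $Y(\tau)$, Gaussian regression gives
\begin{equation}
\nu_{j|j}(-\tau)-\nu_{j|j}(\tau)=-p_\tau(v)\,\langle\dot Y(\tau)\,|\,Y(\tau)=v\rangle
=-p_\tau(v)\,v\Big[m'+(1-m)\frac{\sigma'}{\sigma}\Big]=\frac{d}{d\tau}\Phi\big(vq(\tau)\big).\label{flux}
\end{equation}
As $\tau\to\infty$ we have $\Pi Y(\tau)\to0$, so $q\to1$.

For $\tau\to0$, let $\rho_\tau=Y(\tau)-\sum_{l\le k}\tau^lY^{(l)}(0)/l!$. Then $1-m=-\langle\rho_\tau\eta\rangle$ and $\sigma=\|(1-\Pi)\rho_\tau\|$. In the spectral representation, $\rho_\tau/\tau^{k+1}$ converges locally uniformly to $(\mathrm i\omega)^{k+1}/(k+1)!$, which is not in $L^2(\mu_j)$. Its norm therefore diverges, and $\rho_\tau/\|\rho_\tau\|\to0$ weakly. Since $\mathcal G$ has finite dimension, $\|\Pi\rho_\tau\|=o(\|\rho_\tau\|)$. Hence $q\to0$, and integration of Eq.~\eqref{flux} proves the claim. \qed

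\medskip
The excess of spikes before a burst over spikes after it is thus independent of the shape of the correlation function. Equation~\eqref{sumrule} gives $e_j$, and Eq.~\eqref{rate} then gives $\tau_j$.

For $k=1$ the same data determine $c=c_{jj}$ at every positive threshold. Integrating Eq.~\eqref{flux} from $0$ to $\tau$ gives $q(\tau)$. In this case $m=c$ and $\sigma^2=1-c^2-\tau_j^2c'^2$, so $w=-\log(1-c)$ satisfies
\begin{equation}
2e^{w}-1-\tau_j^2w'^2=q^{-2},\qquad\tau>0.\label{HJ}
\end{equation}
Suppose $w$ and $\tilde w$ arise from correlation functions with the same $\tau_j$ and $q$. Their difference tends to zero at infinity. It also tends to zero at the origin, where both $1-c$ and $1-\tilde c$ are asymptotic to $\tau^2/(2\tau_j^2)$. At an interior extremum $w'=\tilde w'$, and Eq.~\eqref{HJ} forces $w=\tilde w$. The two functions therefore coincide.

\medskip
\emph{Homogeneous pairs--} For equal thresholds, Eq.~\eqref{pair} obeys a maximum principle after a change of variable. This holds for any smoothness, including $k_i=\infty$.

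\medskip\noindent
\textbf{Theorem 3.} \emph{Let $c$ and $\tilde c$ be two cross correlation functions, or two autocorrelation functions, from regular populations, with correlograms $K$ and $\tilde K$. Suppose all neurons involved have the same threshold $u$ and the same correlation time. Assume that $u\ge1$, or that $u>0$ and $c,\tilde c\ge0$. If $K\le\tilde K$ at all lags, then $c\le\tilde c$ at all lags. In particular, $K=\tilde K$ implies $c=\tilde c$. For $u>1$, without assuming any ordering,}
\begin{equation}
\sup_\tau|c-\tilde c|^2\le\frac{32}{u^2-1}\,\sup_\tau\big|\log(K/\tilde K)\big|.\label{stable}
\end{equation}
\emph{For autocorrelations, the lag $\tau=0$ is omitted from $K$ and $\tilde K$.}

\medskip\noindent\emph{Proof.} Take the correlation time as the time unit. Write the slopes at times $0$ and $\tau$ as $S-Z$ and $S+Z$, as in Ref.~\cite{Rawat}. Given that both potentials equal $u$, the variables $S$ and $Z$ are independent and $S$ is centered. Their variances $A$ and $B$, and the squared mean $M$ of $Z$, are
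\begin{equation}
A=\frac{1-c''}{2}-\frac{c'^2}{2(1-c)},\qquad B=\frac{1+c''}{2}-\frac{c'^2}{2(1+c)},\qquad M=\frac{u^2c'^2}{(1+c)^2}.
\end{equation}
Admissibility means $|c|<1$ and $A,B>0$. We have
\begin{equation}
F=pH,\qquad p=\frac{\exp[-u^2/(1+c)]}{2\pi\sqrt{1-c^2}},\qquad H(A,B,M)=\big\langle(S^2-Z^2)\,\mathbf 1_{S>|Z|}\big\rangle .
\end{equation}
With subscripts for partial derivatives and $p_+=\Pr(S>|Z|)$, we claim
\begin{equation}
H_A-H_B=2p_+,\qquad Ap_+\le H,\qquad H_M\le0,\qquad H_B\ge H_M.\label{facts}
\end{equation}
The first relation is Price's theorem, because the slopes have variance $A+B$ and covariance $A-B$. For the second, fix $Z$ and put $x=|Z|/\sqrt A$. The average over $S$ equals $A[\Phi(-x)+x\Phi'(x)-x^2\Phi(-x)]$. This is at least $A\Phi(-x)$, because $x\Phi(-x)\le\Phi'(x)$.

For the last two relations, write $H=\langle\psi(Z^2)\rangle$, where $\psi(z)=\frac12\langle(S^2-z)^+\rangle$ is decreasing and convex. The variable $Z^2/B$ is chi-square with $1+2l$ degrees of freedom, where $l$ is Poisson with mean $M/(2B)$. The sequence $\langle\psi(B\chi^2_{1+2l})\rangle$ is decreasing and convex in $l$, since each step adds an independent copy of the same nonnegative variable. The first two derivatives of a Poisson average with respect to its mean are the averages of the first and second differences. Thus $H_M\le0\le H_{MM}$. The heat equation in the mean of $Z$ reads $H_B=H_M+2MH_{MM}$, which completes the proof of Eq.~\eqref{facts}.

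Now let $\ell=\sqrt{2(1-c)}$, the root mean square difference of the two potentials, and put $y=\ell^2/4$. Then
\begin{equation}
2A=1-\ell'^2+\ell\ell'',\qquad A+B=1-\frac{\ell'^2}{1-y},\qquad M=\frac{u^2y\,\ell'^2}{(1-y)^2}.
\end{equation}
Admissibility implies $\ell'^2<1$, and the conditions $A,B>0$ read
\begin{equation}
-\frac{1-\ell'^2}{\ell}<\ell''<\frac{1-\ell'^2}{\ell}-\frac{\ell\,\ell'^2}{2(1-y)}.
\end{equation}
They are preserved when $\ell>0$ decreases at fixed $\ell'$ and $\ell''$. Let $\mathcal D=\ell\,\partial_\ell=2y\,\partial_y$ at fixed $\ell'$ and $\ell''$. For $u\ge1$, Eq.~\eqref{facts} gives
\begin{align}
\mathcal DH&=(H_A-H_B)\,\mathcal DA+H_B\,\mathcal D(A+B)+H_M\,\mathcal DM\nonumber\\
&=p_+\ell\ell''-\frac{2M}{u^2}H_B+2M\frac{1+y}{1-y}H_M\nonumber\\
&\le p_+\ell\ell''+2MH_M\Big(\frac{1+y}{1-y}-\frac1{u^2}\Big)\le p_+\ell\ell''<H.
\end{align}
The last step uses $\ell\ell''\le A-B<A$. Since $\mathcal D\log p=-u^2y/(1-y)^2-1+y/(1-y)$, we obtain
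\begin{equation}
\ell\,\partial_\ell\log F<-\frac{y(u^2-1+y)}{(1-y)^2}<-\frac{(u^2-1)\ell^2}{4}.\label{mono}
\end{equation}

Suppose $c>\tilde c$ somewhere. The function $\tilde\ell-\ell$ tends to zero at infinity, and it vanishes at the origin in the case of autocorrelations. It therefore attains a positive maximum $\delta$ at a lag where both triples are admissible. There $\ell'=\tilde\ell'$ and $\ell''\ge\tilde\ell''$. Lower $\tilde\ell$ to $\ell$, and then raise $\tilde\ell''$ to $\ell''$. This path is admissible. Equation~\eqref{mono} applies to the first step, and $F$ does not decrease in the second by Eq.~\eqref{elliptic}. At this lag, therefore,
\begin{equation}
\log(K/\tilde K)>(u^2-1)(\tilde\ell^2-\ell^2)/8\ge(u^2-1)\delta^2/8\ge0.
\end{equation}
This proves the comparison. Since $c-\tilde c\le2\delta$ everywhere, and $c$ and $\tilde c$ can be exchanged, it also proves Eq.~\eqref{stable}.

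For $c,\tilde c\ge0$ and any $u>0$, use $\theta=\arccos c\in(0,\pi/2]$ in place of $\ell$. Now $A+B=1-\theta'^2$, $A-B=\theta''\sin\theta$ and $M=u^2\theta'^2\tan^2(\theta/2)$. Decreasing $\theta$ preserves admissibility. Equation~\eqref{facts} gives $\partial_\theta H\le p_+(A-B)\cot\theta\le H\cot\theta$, while $\partial_\theta\log p<-\cot\theta$. Thus $\partial_\theta F<0$, and the same argument applies at a maximum of $\tilde\theta-\theta$. \qed

\medskip
\emph{Heterogeneous pairs--} For unequal thresholds we combine the correlogram with a burst-triggered rate. At large lags, the difference of two candidate correlation functions then satisfies two asymptotically linear equations, which have no nonzero decaying solution in common.

\medskip\noindent\emph{Proof of Theorem 1.} By Theorem 2 and Eq.~\eqref{rate}, the two populations have the same $e_i$ and $\tau_i$. By Theorem 3, or by Eq.~\eqref{HJ} when all $k_i=1$, they have the same $c_{ii}$ and hence the same $k_i$. Fix $i\ne j$, and put $u=e_i$, $v=e_j$, $Y=V_j$ and $k=k_j$. Let $c$ and $\tilde c$ be the two versions of $c_{ij}$, and let $d=c-\tilde c$. These functions have $k+1$ continuous derivatives, all tending to zero at infinity.

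Write the variable in Eq.~\eqref{eta} as $\eta=\kappa(D)Y(0)$. The real polynomial $\kappa\neq0$ has degree at most $k$ and is the same in both populations. We first show that it has no real root. Suppose $\kappa(z)=(z-z_0)\kappa_1(z)$ with $z_0$ real, and put $U=\kappa_1(D)Y$. Equation~\eqref{eta} gives $\langle\eta\,\dot U(0)\rangle=0$. But $\eta=\dot U(0)-z_0U(0)$, and $\langle U\dot U\rangle=0$ by stationarity. Hence $\dot U(0)=0$, which contradicts regularity.

By the Lemma, $\nu_{i|j}(-\tau)$ is the Rice rate of $V_i$ at time $0$ when condition \eqref{pin} is imposed at time $\tau$. The conditional means of $V_i(0)$ and $\dot V_i(0)$ are $v\kappa(D)c$ and $-v\kappa(D)c'$. Their covariance matrix differs from the stationary one by terms quadratic in $c,\dots,c^{(k+1)}$. Thus $\nu_{i|j}(-\tau)$ is a function of $c,\dots,c^{(k+1)}$ that is smooth near zero and is the same in both populations. Its linear part is
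\begin{equation}
\nu_i\,v\,(u-a_iD)\kappa(D)c .
\end{equation}
Put $|\mathbf d|=\sum_{l=0}^{k+1}|d^{(l)}|$. The triggered rates agree, so the mean value theorem gives, as $\tau\to+\infty$,
\begin{equation}
(u-a_iD)\kappa(D)d=o(|\mathbf d|).\label{tail1}
\end{equation}
The correlograms agree too. Differentiate Eq.~\eqref{pair} $l$ times and use Eq.~\eqref{linear} in the same way:
\begin{equation}
D^l(u-a_iD)(v+a_jD)d=o(|\mathbf d|),\qquad 0\le l\le k-1.\label{tail2}
\end{equation}
Solving these relations successively for $d'',\dots,d^{(k+1)}$ shows that $|\mathbf d|\le C(|d|+|d'|)$ for large $\tau$.

Divide $\kappa(z)$ by $v+a_jz$. The quotient has degree at most $k-1$, and the remainder $\kappa(-v/a_j)$ is not zero. Subtracting the corresponding combination of Eqs.~\eqref{tail2} from Eq.~\eqref{tail1} leaves
\begin{equation}
u\,d-a_i\,d'=o(|d|+|d'|).
\end{equation}
If $dd'<0$, the left side has modulus $u|d|+a_i|d'|$, which is impossible for large $\tau$. Hence $d^2$ is eventually nondecreasing. Since it tends to zero, $d$ vanishes on a half-line.

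Finally, consider the closed, nonempty set of lags at which $d=d'=0$. At such a lag, Eqs.~\eqref{pair} and \eqref{elliptic} give $d''=0$. By the implicit function theorem, $c$ and $\tilde c$ locally solve one equation $c''=\Gamma(\tau,c,c')$, with $\Gamma$ continuous and Lipschitz in $(c,c')$. Uniqueness for the initial value problem shows that the set is also open. It is therefore the whole line, and $c=\tilde c$. \qed

\medskip
\emph{Ambiguous correlograms--} The third order in Theorem 1 cannot be lowered to second order. This remains so when all single neuron properties are known.

\medskip\noindent
\textbf{Theorem 4.} \emph{Fix a common correlation time and thresholds $u,v>0$, with either $u\ne v$ or $u=v<\sqrt2-1$. There are two regular pairs of neurons with these parameters and smoothness $1$ that have the same voltage autocorrelations and the same cross-correlogram, but different voltage cross correlations. If $u\ne v$, the potentials of the first pair are sums of one common and two independent private components, while the cross correlation function of the second pair is not even.}

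\medskip\noindent\emph{Proof.} Take the correlation time as the time unit and put $a=\sqrt{\pi/2}$. Let $\gamma$ be a smooth, even, positive definite function supported in $[-1,1]$, with $\gamma(0)=1$. We consider a slow component together with a weak, fast oscillation:
\begin{equation}
c_L(\tau)=\gamma(\tau/L)\big[r+b\,\Omega^{-2}\cos\Omega\tau\big],\qquad |r|<1,\quad 0\le b<1.
\end{equation}
We choose $r$, $b$, $\Omega$ and $L$ in this order.

\emph{Realization.} Write $c_L=\int e^{\mathrm i\omega\tau}f_L\,d\omega$. Then $\int|f_L|\le|r|+b\Omega^{-2}$ and $\int\omega^2|f_L|\le b+O(L^{-2})$. For large $\Omega$ and $L$, both integrals stay below a constant less than one. Let $d=\int e^{\mathrm i\omega\tau}f_d\,d\omega$ be a real function that is small in the Sobolev space $H^3$. By the Cauchy--Schwarz inequality, $\int(1+|\omega|)^{9/4}|f_d|$ is small. We can then choose $C_1,C_2>0$ such that
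\begin{equation}
f=|f_L|+|f_d|+C_1(C_2^2+\omega^2)^{-2}
\end{equation}
satisfies $\int f=\int\omega^2f=1$. Give both neurons the spectral density $f$, and take either $f_L$ or $f_L+f_d$ as the cross spectral density. Both spectral matrices are positive definite. Since $\int|\omega|^{9/4}f<\infty$ and $\int\omega^4f=\infty$, they define regular pairs with continuously differentiable paths and smoothness $1$. In particular, $(c_L,c_L',c_L'')$ is admissible. If $r>0$, then $f_L\ge0$, and the first pair consists of a common component with spectrum $f_L$ and private components with spectrum $f-f_L$.

It remains to find arbitrarily small $d\ne0$, and corresponding large $L$, with
\begin{equation}
F(c_L+d,\,c_L'+d',\,c_L''+d'')=F(c_L,c_L',c_L'').\label{same}
\end{equation}

\emph{Oscillation.} The linearization of Eq.~\eqref{same} is
\begin{equation}
y''=Py'+Qy,\qquad P=-F_{c'}/F_{c''},\quad Q=-F_c/F_{c''}.\label{var}
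\end{equation}
We evaluate its coefficients at $(c,c',c'')=(r,0,\cos\varphi)$, with $0<\varphi<\pi$. Put $\alpha=(u-rv)/(1-r^2)$ and $\beta=(v-ru)/(1-r^2)$. To first order in $c'$, the conditional slopes have means $-\beta c'$ and $\alpha c'$, unit variances and correlation $-\cos\varphi$. A centered pair with this covariance matrix satisfies
\begin{equation}
\Pr(\xi_1,\xi_2>0)=\frac{\varphi}{2\pi},\qquad
\langle\xi_1^+\mathbf 1_{\xi_2>0}\rangle=\frac{1-\cos\varphi}{2\sqrt{2\pi}},\qquad
\langle\xi_1^+\xi_2^+\rangle=\frac{\sin\varphi-\varphi\cos\varphi}{2\pi}.
\end{equation}
Also $\partial_c\log p(u,v)=\alpha\beta+r/(1-r^2)$. Hence
\begin{equation}
P=a(\alpha-\beta)\frac{1-\cos\varphi}{\varphi},\qquad
Q=\Big(\alpha\beta+\frac{r}{1-r^2}\Big)\Big(\frac{\sin\varphi}{\varphi}-\cos\varphi\Big).
\end{equation}
Let $\bar P$ and $\bar Q$ be the averages over a period when $\cos\varphi=-b\cos\Omega\tau$. We can arrange that
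\begin{equation}
\bar P^2+4\bar Q<0.\label{disc}
\end{equation}
If $u=v<\sqrt2-1$, take $b=0$ and $r=1-\sqrt2$. Then $\bar P=0$ and $\pi\bar Q=u^2/(\sqrt2-1)^2-1<0$. If $u\ne v$, note that the averages extend continuously to $b=1$, where $\varphi$ is uniform on $(0,\pi)$. For $b=1$,
\begin{equation}
\lim_{r\uparrow1}(1-r)^2(\bar P^2+4\bar Q)=\frac{(u-v)^2}{2\pi}(I_1^2-2I_0),\qquad
I_1=\int_0^\pi\frac{1-\cos\varphi}{\varphi}d\varphi,\quad I_0=\int_0^\pi\frac{\sin\varphi}{\varphi}d\varphi.
\end{equation}
The cosine series gives $I_1\le\pi^2/4-\pi^4/96+\pi^6/4320<1.7$. The bound $\sin\varphi\ge\varphi(1-\varphi/\pi)$ gives $2I_0\ge\pi$. The limit is therefore negative, and Eq.~\eqref{disc} holds for suitable $r,b\in(0,1)$.

First set $L=\infty$, so that Eq.~\eqref{var} has periodic coefficients. As $\Omega\to\infty$, these are uniformly bounded and converge weakly to $\bar P$ and $\bar Q$. By the Arzel\`a--Ascoli theorem, applied to the integral form of the equation, solutions with fixed initial data converge locally in $C^1$ to solutions of $y''=\bar Py'+\bar Qy$. These oscillate by Eq.~\eqref{disc}. Fix $\Omega$ so large that a nonzero solution of the periodic equation has two zeros. Translation by periods gives infinitely many disjoint intervals, each containing two zeros of some nonzero solution. Zeros are simple, so any finite number of these intervals keep this property for large finite $L$. By Sturm's separation theorem~\cite{Hartman}, every solution has a zero in each of them.

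Let $y_L$ solve Eq.~\eqref{var} with $y_L(-L)=1$ and $y_L'(-L)=u/a$. Its number of zeros in $(-L,L)$ tends to infinity with $L$. The polar angle of $(y_L',y_L)$, followed continuously in $\tau$, crosses multiples of $\pi$ only upward. Its value at $\tau=L$ is continuous in $L$ and tends to infinity. Therefore
\begin{equation}
\Lambda(L)=y_L'(L)+(v/a)\,y_L(L)
\end{equation}
takes both signs for arbitrarily large $L$. Fix large $L_1<L_2$ with $\Lambda(L_1)\Lambda(L_2)<0$.

\emph{Matching.} We finish with the sign-change argument of bifurcation theory~\cite{Kras}. By Eq.~\eqref{elliptic}, Eq.~\eqref{same} is a smooth second order differential equation for small $d$. For $|\tau|\ge L$ it is autonomous and independent of $L$. By Eq.~\eqref{linear}, the origin is a saddle there, with exponents $u/a$ and $-v/a$. Its local unstable and stable manifolds~\cite{Hartman} are smooth curves $d'=\zeta_+(d)$ and $d'=\zeta_-(d)$ through the origin, with these respective slopes.

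Solve Eq.~\eqref{same} with $d(-L)=s$ and $d'(-L)=\zeta_+(s)$. Uniformly for $L\in[L_1,L_2]$,
\begin{equation}
d'(L)-\zeta_-\big(d(L)\big)=s\Lambda(L)+O(s^2).
\end{equation}
For every small $s>0$ the left side changes sign between $L_1$ and $L_2$, so it vanishes at some $L$. This solution lies on the unstable manifold for $\tau\le-L$ and on the stable manifold for $\tau\ge L$. It decays exponentially at both ends, together with its derivatives, and $\|d\|_{H^3}=O(s)$. It is not zero, so it provides the two pairs.

Finally, $d'/d$ tends to $u/a$ at $-\infty$ and to $-v/a$ at $+\infty$. If $u\ne v$, neither $d$ nor $c_L+d$ is even. \qed

\medskip
\emph{Discussion--} For regular populations of finite smoothness with thresholds $e_i\ge1$, observing only the upward crossings loses no information about the law of the normalized potentials. In particular, the spike trains distinguish a lag between two potentials from the peak shift caused by unequal rates~\cite{Tch,Burak}. The cross-correlogram alone cannot always do so. With a common correlation time and known thresholds of at least one, Theorems 3 and 4 show that it determines every regular voltage cross correlation exactly when the two firing rates are equal. The ambiguous examples are specially tuned and close to each other. They have smoothness $1$, so their triplet correlations differ by Theorem 1.

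Some cases remain open. For infinitely smooth potentials, such as the $1/\cosh$ model, Theorem 3 recovers autocorrelations and homogeneous cross correlations when the threshold is known. We have not shown that unknown thresholds or heterogeneous cross correlations are then determined. Theorem 1 also leaves open thresholds below one when $k_i\ge2$ and the autocorrelation changes sign. Finally, the results concern exact correlation functions of the model without reset. Closely spaced spikes are rare in this model, and refractoriness suppresses them in real neurons. How much recording time is needed, and whether spikes at a fixed spacing can replace the limit in Eq.~\eqref{burst}, are questions for further work.

\end{document}
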